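# A COMPLEXITY DICHOTOMY FOR WASSERSTEIN DISTRIBUTIONALLY ROBUST MULTI-OBJECTIVE OPTIMIZATION WITH GENERALIZED SMOOTHNESS IN THE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wasserstein distributionally robust multi-objective optimization has been analyzed for losses whose curvature in the model parameters grows with the gradient. Their curvature in the data, however, has had to stay bounded. We ask which adversaries remain computable when that curvature is only bounded by $\ell(s)=L_0+L_1s^v$, where $s$ is the norm of the data gradient. We answer this for every convex radial transport cost $\varphi$. Suppose that $\rho\,\ell(s)\le s$ whenever $s$ is a slope of $\varphi$ at a radius $\rho>0$. Then the inner maximization can be solved globally to accuracy $\epsilon$ with $\tilde{\mathcal O}(\epsilon^{-1/2})$ queries in any dimension, although it may have arbitrarily many local maxima. This rate is optimal over such costs, up to logarithms. If the condition fails anywhere, every randomized algorithm needs $(\epsilon_0/\epsilon)^{(q-1)/2}$ queries in dimension $q$. Consequently, a tractable cost exists exactly when $v\le1$, and there is an explicit cheapest one. For costs arbitrarily close to it, a double-loop multi-gradient method finds an $\epsilon$-Pareto stationary point with $\tilde{\mathcal O}(\epsilon^{-3})$ samples per objective.

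## 1 INTRODUCTION

Multi-objective optimization (MOO) trains one model on several losses that may conflict. The multiple-gradient descent algorithm (MGDA) does so by following a direction that decreases all of them (Désidéri, 2012; Sener & Koltun, 2018). Its analysis now covers generalized smooth losses (Zhang et al., 2025; Zhuo et al., 2026), whose curvature is bounded by a function of the gradient norm (Zhang et al., 2020; Li et al., 2023).

Distributionally robust optimization (DRO) protects such a model against changes in the data distribution. Yang et al. (2026) give each objective an adversary that reweights samples. Anonymous (2026) gives each objective a Wasserstein adversary that moves samples at a quadratic cost, following Sinha et al. (2018). The resulting method, WDR-MOO, needs $\mathcal O(\epsilon^{-4})$ samples and tolerates any curvature growth exponent below $2$ in the parameters.

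**Table 1:** Guarantees for nonconvex stochastic problems. LS denotes Lipschitz smoothness and GS generalized smoothness. Algorithm 1 uses large batches, whereas WDR-MOO uses constant ones.

| Method | Parameters | Data | Adversary | Samples |
|---|---|---|---|---|
| Sinha et al. (2018), one objective | LS | LS | transport, strongly concave | $\mathcal O(\epsilon^{-4})$ |
| Yang et al. (2026) | LS | – | reweighting | $\mathcal O(\epsilon^{-4})$ |
| Zhuo et al. (2026) | GS | – | none | $\mathcal O(\epsilon^{-3})$ |
| WDR-MOO | GS | LS | transport, strongly concave | $\mathcal O(\epsilon^{-4})$ |
| Algorithm 1 | GS | GS, $v\le1$ | transport, nonconcave | $\tilde{\mathcal O}(\epsilon^{-3})$ |

WDR-MOO treats the two arguments of the loss differently, since it still requires global smoothness in the data. This requirement cannot simply be dropped: under a quadratic cost, the robust version of $\|x-w\|^4$ is identically $+\infty$. A steeper cost restores finiteness, but in general it does not restore concavity of the inner problem. The generalized smooth minimax analysis of Xian et al. (2024) assumes strong concavity, and the one-dimensional reduction of Blanchet et al. (2022) needs an affine decision rule. We therefore ask:

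*If the loss is only generalized smooth in the data, for which transport costs can the adversary still be computed?*

The closest earlier ideas come from nonlinear preconditioning, where a smoothness class is matched with a nonquadratic upper model (Maddison et al., 2021; Léger & Aubin-Frankowski, 2023). In particular, Oikonomidis et al. (2025) match $(L_0,L_1)$-smoothness with $-t-\log(1-t)$, which reappears below as the extremal cost for $v=1$. Our Lemma A.1 is essentially their idea seen from the adversary's side. Polyak (2001) proved a related hidden convexity for Lipschitz-smooth problems on small balls. These works give sufficient conditions. We give a necessary and sufficient one, together with an accelerated global algorithm. Our contributions are as follows.

- We prove a dichotomy over all convex radial costs. The inner problem either takes $\tilde{\mathcal O}(\epsilon^{-1/2})$ queries in every dimension, or takes exponentially many. In the second case, finding a Pareto stationary point also takes exponentially many.
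- We find the cheapest tractable cost. It grows like $\rho^{(2-v)/(1-v)}$ for $v<1$, forbids moves of length $1/L_1$ for $v=1$, and does not exist for $v>1$. Thus the learner tolerates every exponent below $2$, while the adversary's threshold is exactly $1$.
- For costs with any fixed margin from this boundary, we show that the robust objectives inherit the generalized smoothness of the loss, and we give an $\tilde{\mathcal O}(\epsilon^{-3})$ method. It needs neither inner concavity nor a bounded inner initialization gap.

## 2 PRELIMINARIES

This section fixes the solution concept, the smoothness class and the costs. All norms are Euclidean.

### 2.1 MULTI-OBJECTIVE OPTIMIZATION

Let $H_1,\dots,H_m:\mathbb R^d\to\mathbb R$ be differentiable, and let $\Delta^m$ be the probability simplex.

**Definition 2.1.** *A point $x$ is $\epsilon$-Pareto stationary if $\min_{\lambda\in\Delta^m}\|\sum_i\lambda_i\nabla H_i(x)\|\le\epsilon$.*

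MGDA moves against the vector that attains this minimum.

### 2.2 GENERALIZED SMOOTHNESS

Throughout, $\ell(s)=L_0+L_1s^v$ with $L_0,L_1>0$ and $v\ge0$. The local Lipschitz modulus of a map $F$ is
$$\operatorname{lip}F(z)=\limsup_{z_1,z_2\to z,\ z_1\ne z_2}\frac{\|F(z_1)-F(z_2)\|}{\|z_1-z_2\|}.$$
It is submultiplicative under composition. A uniform bound on it over a convex set is a Lipschitz constant on that set.

**Definition 2.2.** *A map $F$ is $\ell$-regular if $\operatorname{lip}F(z)\le\ell(\|F(z)\|)$ for all $z$. A function is $\ell$-smooth if its gradient is $\ell$-regular.*

For an $\ell$-regular map and $a>0$,
$$\|z'-z\|\le \frac{a}{\ell(\|F(z)\|+a)}\quad\Longrightarrow\quad\|F(z')-F(z)\|\le a. \tag{2.1}$$
This follows by considering the first point of the segment at which the change reaches $a$. The definition and (2.1) apply to any positive nondecreasing function in place of $\ell$.

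### 2.3 WASSERSTEIN DISTRIBUTIONALLY ROBUST OPTIMIZATION

**Definition 2.3.** *A cost is a convex, lower semicontinuous function $\varphi:[0,\infty)\to[0,\infty]$ with $\varphi(0)=0$ that is finite at some positive radius.*

Moving a sample $w\in\mathbb R^q$ to $u$ costs $\varphi(\|u-w\|)$, with the penalty parameter absorbed into $\varphi$. This includes all $p$-Wasserstein penalties with $p\ge1$, as well as hard perturbation balls. We work directly with the dual form of the penalized objectives (Blanchet & Murthy, 2019):
$$H_i(x)=\mathbb E_{w\sim\mathbb P_i}[h_i^*(x,w)],\qquad h_i^*(x,w)=\sup_u\{f_i(x,u)-\varphi(\|u-w\|)\}. \tag{2.2}$$
WDR-MOO uses $\varphi(\rho)=\gamma\rho^2/2$.

For fixed $i,x,w$, the *inner problem* is to maximize $J(u)=f(u)-\varphi(\|u-w\|)$, where $f=f_i(x,\cdot)$. An *$\epsilon$-maximizer* is a point with $J(u)\ge\sup J-\epsilon$. A *query* returns the value and gradient of a loss at one point. The cost is known, and we count only queries.

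Since $f$ is differentiable and the cost is convex, $\nabla f(u^*)$ is a subgradient of the cost at any maximizer $u^*$. With $s=\|\nabla f(u^*)\|$ and $\rho=\|u^*-w\|$, this means
$$\langle\nabla f(u^*),u^*-w\rangle=s\rho,\qquad s\in\partial\varphi(\rho). \tag{2.3}$$

## 3 A MULTI-GRADIENT ALGORITHM WITH A MATCHED TRANSPORT COST

By (2.3), a cost can be described by how far it lets a sample move under a gradient of size $s$. Call a locally Lipschitz, nondecreasing, nonzero function $r$ with $r(0)=0$ a *$\theta$-profile* if
$$\max\{r'(s),\ r(s)/s\}\le\theta/\ell(s)\quad\text{for almost every }s>0. \tag{3.1}$$
Its cost and its displacement map are
$$\varphi_r(\rho)=\sup_{s\ge0}\Big\{s\rho-\int_0^sr(t)\,dt\Big\},\qquad \Psi_r(p)=r(\|p\|)\frac p{\|p\|},\quad\Psi_r(0)=0. \tag{3.2}$$
For $v\le1$, the function $r_\ell(s)=s/\ell(s)$ satisfies
$$L_0/\ell(s)^2\le r_\ell'(s)\le1/\ell(s). \tag{3.3}$$
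Hence $\theta r_\ell$ is a $\theta$-profile. We write $\varphi_\ell$ for the cost of $r_\ell$.

Fix a $\theta$-profile $r$ with $\theta<1$. In place of gradient ascent, the inner loop runs
$$u^0=w,\qquad u^{k+1}=w+\Psi_r(\nabla_uf_i(x,u^k)). \tag{3.4}$$
Given a tolerance $\xi$, it returns $\hat g_i(x,w)=\nabla_xf_i(x,u^k)$ as soon as
$$\frac{\|u^{k+1}-u^k\|}{1-\theta}\le\frac{\xi/12}{\ell_x(\|\nabla_xf_i(x,u^k)\|+1)}, \tag{3.5}$$
where $\ell_x$ is the smoothness function in the parameters.

The outer loop combines MGDA with nested variance reduction (Zhou et al., 2018) and a median of means (Nemirovski & Yudin, 1983; Hsu & Sabato, 2016). An *$(n,B)$-median* forms $n$ averages of $B$ fresh samples each. It returns the average around which the smallest ball contains more than half of the averages. Appendix D specifies $L$, $n$ and $B_j$.

> **Algorithm 1** MGDA with a matched cost
>
> **Init:** $x_0$, $\nu=\lceil\log_2(1/\epsilon)\rceil$, $\xi=\epsilon/(4\nu+4)$.
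>
> **for** $t=0,1,\dots$ **do**
> 1. Let $j\le\nu$ be the largest integer such that $2^j$ divides $t$.
> 2. If $j=\nu$, let each $y_{t,i}$ be an $(n,B_j)$-median of $\hat g_i(x_t,w)$, where $w\sim\mathbb P_i$.
> 3. Otherwise put $t'=t-2^j$, and let each $y_{t,i}$ be $y_{t',i}$ plus an $(n,B_j)$-median of $\hat g_i(x_t,w)-\hat g_i(x_{t'},w)$.
> 4. Let $d_t$ be the shortest vector in $\operatorname{conv}\{y_{t,1},\dots,y_{t,m}\}$.
> 5. If $\|d_t\|\le3\epsilon/4$, return $x_t$. Otherwise set $x_{t+1}=x_t-\frac{\epsilon}{2L}\,d_t/\|d_t\|$.

## 4 COMPLEXITY AND CONVERGENCE ANALYSIS

We state the assumptions, then the dichotomy, and then the guarantee for Algorithm 1. Full proofs are in Appendices A–D.

**Assumption 1 (Generalized smoothness in both variables).** *As maps of $(x,u)$, each $\nabla_uf_i$ is $\ell$-regular and each $\nabla_xf_i$ is $\ell_x$-regular. Here $\ell_x(s)=L_0'+L_1's^{v_x}$ with $L_0',L_1'>0$ and $0\le v_x<2$.*

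Up to the constants in $\ell_x$, the smoothness assumption of WDR-MOO is the case $v=0$. The loss $\|x-u\|^p$ with $p>2$ has $v=(p-2)/(p-1)$, and $\cosh\|x-u\|$ has $v=1$.

**Assumption 2 (Matched cost).** *The cost is $\varphi_r$ for a $\theta$-profile $r$ with $\theta<1$.*

For constant $\ell\equiv L_w$ and a quadratic cost, this is the usual condition $\gamma>L_w$. For $v>0$ it does not imply concavity. Indeed, the cost of $\theta r_\ell$ has curvature $L_0/\theta$ at $u=w$, where the curvature of the loss can be arbitrarily large.

**Assumption 3 (Moments).** *Each $\mathbb P_i$ has a finite first moment. Each $H_i$ is finite, bounded below and continuously differentiable. The sample gradients $g_i=\nabla_xh_i^*$ satisfy $\mathbb E[g_i(x,w)]=\nabla H_i(x)$ and $(\mathbb E\|g_i(x,w)\|^4)^{1/4}\le\sigma(1+\|\nabla H_i(x)\|)$.*

The last inequality is weaker than a uniform bound on the fourth central moment.

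**Theorem 4.1 (Dichotomy).** *Let $\varphi$ be any cost, and consider the condition*
$$\rho\,\ell(s)\le s\qquad\text{for all }\rho>0\text{ and }s\in\partial\varphi(\rho). \tag{C}$$

*(a) Suppose (C) holds, and let $S>0$. There is a deterministic algorithm that finds an $\epsilon$-maximizer with $\mathcal O(\epsilon^{-1/2}\log^3(1/\epsilon))$ queries, for every $\ell$-smooth $f$ such that $J$ has a maximizer $u^*$ with $\|\nabla f(u^*)\|\le S$. The constant depends only on $\ell$ and $S$.*

*(b) For every $v\le1$ there is a cost satisfying (C) for which this task, with $S=1$, needs $\Omega(\epsilon^{-1/2})$ queries.*

*(c) Suppose (C) fails. There are $S,\epsilon_0>0$, independent of $q$, such that for all $q\ge2$ and $\epsilon<\epsilon_0$ the task in (a) needs at least $(\epsilon_0/\epsilon)^{(q-1)/2}$ queries. Moreover, finding an $\epsilon$-Pareto stationary point under Assumptions 1 and 3 needs at least $(\epsilon_0/\epsilon)^{q-1}$ queries. This holds for every $m$, even if $d=1$, each $\mathbb P_i$ is a point mass, and each $H_i$ is smooth and convex with initial gap at most $1$.*

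*The lower bounds hold for all randomized algorithms that succeed with probability at least $2/3$.*

The parameter $S$ plays the role of an initial distance bound. For a quadratic cost it says that $\|u^*-w\|\le S/\gamma$.

Condition (C) has a geometric meaning. The sphere of radius $\rho$ has curvature $1/\rho$, and a level set of the loss has curvature at most $\ell(s)/s$. The condition asks that the sphere be at least as curved wherever the two can touch at an optimum. It does not require the cost to have any curvature in the radial direction.

**Corollary 4.2 (The cheapest tractable cost).** *A cost satisfying (C) exists if and only if $v\le1$. In that case $\varphi_\ell$ satisfies (C), and every cost satisfying (C) is at least $\varphi_\ell$ pointwise. Explicitly:*

- *for $v=0$, $\varphi_\ell(\rho)=(L_0+L_1)\rho^2/2$;*
- *for $0<v<1$, $\varphi_\ell(\rho)=\Theta(\rho^2+\rho^{(2-v)/(1-v)})$;*
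- *for $v=1$, $\varphi_\ell(\rho)=\frac{L_0}{L_1^2}\big(-L_1\rho-\log(1-L_1\rho)\big)$ if $\rho<1/L_1$, and $\varphi_\ell(\rho)=+\infty$ otherwise.*

Tractability is thus a stronger requirement than finiteness. When $v=1$, Grönwall's inequality gives $f(u)=\mathcal O(e^{L_1\|u-w\|})$, so the cost $e^{2L_1\rho}-1$ makes every inner maximum finite. Yet this cost is intractable, as is every cost that is finite everywhere. The statement for $v>1$ concerns one cost serving the whole class. If a global gradient bound is known, the loss is Lipschitz smooth and the case $v=0$ applies.

**Theorem 4.3 (Convergence).** *Suppose Assumptions 1–3 hold, and let $\epsilon,\delta\in(0,1/2)$. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-Pareto stationary point $x$ with $H_i(x)\le H_i(x_0)$ for all $i$. On the same event it uses*
$$\mathcal O\big(\epsilon^{-3}\log^2(1/\epsilon)\log(m/(\epsilon\delta))\big)$$
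*samples per objective, and $\mathcal O(\log(m/(\epsilon\delta)))$ queries per sample.*

For the costs with profiles $\theta r_\ell$, the two theorems locate the transition of the whole multi-objective problem. It takes $\tilde{\mathcal O}(m\epsilon^{-3})$ queries for every $\theta<1$, and exponentially many for every $\theta>1$.

**Proof sketch.** The proof of Theorem 4.1(a) has three parts. First, the map $N=\Psi_{r_\ell}\circ\nabla f$ is nonexpansive. Under (C), every maximizer solves $u=w+\theta N(u)$ for some $\theta\in[0,1]$. For $\theta<1$ these solutions form a single curve.

Second, plain iteration finds a point of this curve in about $(1-\theta)^{-1}$ steps. We construct an implicit change of variables, computable with logarithmically many queries, that makes this task exactly a strongly convex minimization. Acceleration then reduces the count to about $(1-\theta)^{-1/2}$.

Third, we search the curve globally. The part where $1-\theta$ is of order $\eta$ needs about $\sqrt{\eta/\epsilon}$ points, each costing about $\eta^{-1/2}$ queries. Every scale therefore costs about $\epsilon^{-1/2}$.

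If (C) fails, we build a loss for which $J$ is maximal on a whole spherical cap and the smoothness constraint is slack. A bump can then be hidden anywhere on the cap.

## 5 CONCLUSION

One inequality between the transport cost and the smoothness function decides whether a Wasserstein adversary is computable. It can be satisfied exactly when curvature in the data grows at most linearly with the gradient. Our classification covers convex radial costs, and other geometries remain open. For costs that satisfy (C) but not Assumption 2, we solve the inner problem but give no guarantee for the outer one.

## REFERENCES

Anonymous. A stochastic multi-gradient algorithm for Wasserstein distributionally robust multi-objective optimization. Submitted to ICLR 2027, 2026.

J. Blanchet and K. Murthy. Quantifying distributional model risk via optimal transport. *Math. Oper. Res.*, 2019.

J. Blanchet, K. Murthy, and F. Zhang. Optimal transport-based distributionally robust optimization: Structural properties and iterative schemes. *Math. Oper. Res.*, 2022.

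F. Browder. Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. *Arch. Rational Mech. Anal.*, 1967.

J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *C. R. Math.*, 2012.

O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 2014.

D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.

F. Léger and P.-C. Aubin-Frankowski. Gradient descent with a general cost. arXiv:2305.04917, 2023.

H. Li, J. Qian, Y. Tian, A. Rakhlin, and A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. *NeurIPS*, 2023.

C. Maddison, D. Paulin, Y. W. Teh, and A. Doucet. Dual space preconditioning for gradient descent. *SIAM J. Optim.*, 2021.

J. Moré and D. Sorensen. Computing a trust region step. *SIAM J. Sci. Stat. Comput.*, 1983.

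A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

K. Oikonomidis, J. Quan, E. Laude, and P. Patrinos. Nonlinearly preconditioned gradient methods under generalized smoothness. *ICML*, 2025.

B. Polyak. Convexity of nonlinear image of a small ball with applications to optimization. *Set-Valued Anal.*, 2001.

O. Sener and V. Koltun. Multi-task learning as multi-objective optimization. *NeurIPS*, 2018.

A. Sinha, H. Namkoong, and J. Duchi. Certifying some distributional robustness with principled adversarial training. *ICLR*, 2018.

W. Xian, Z. Chen, and H. Huang. Delving into the convergence of generalized smooth minimax optimization. *ICML*, 2024.

Y. Yang, F. Zhuo, Z. Chen, H. Huang, and Y. Zhou. From dual tracking to clipping: Provably faster distributionally robust multi-objective optimization. arXiv:2605.05660, 2026.

J. Zhang, T. He, S. Sra, and A. Jadbabaie. Why gradient clipping accelerates training: A theoretical justification for adaptivity. *ICLR*, 2020.

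Q. Zhang, P. Xiao, S. Zou, and K. Ji. MGDA converges under generalized smoothness, provably. *ICLR*, 2025.

D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

F. Zhuo, Y. Yang, and Y. Zhou. ClipVR-MGDA: Optimal stochastic algorithm for generalized-smooth multi-objective optimization. arXiv:2612.12134, 2026.

## A MATCHED COSTS

**Lemma A.1.** *Let $r$ be a $\theta$-profile.*

*(i) If $F$ is $\ell$-regular, then $\Psi_r\circ F$ is $\theta$-Lipschitz.*

*(ii) If $\theta<1$ and $f$ is $\ell$-smooth, then the fixed point $\bar u$ of $u\mapsto w+\Psi_r(\nabla f(u))$ is the unique maximizer of $f(u)-\varphi_r(\|u-w\|)$.*

*Proof.* (i) The map $\Psi_r$ is locally Lipschitz. At almost every $p$ its Jacobian is symmetric, with radial eigenvalue $r'(s)$ and tangential eigenvalues $r(s)/s$, where $s=\|p\|$. By (3.1) and continuity of $\ell$, we have $\operatorname{lip}\Psi_r(p)\le\theta/\ell(\|p\|)$ everywhere. Hence $\operatorname{lip}(\Psi_r\circ F)\le\theta$.

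(ii) By conjugacy, for $s\ge0$ we have $s\in\partial\varphi_r(\rho)$ exactly when $\rho=r(s)$. So (2.3) shows that any maximizer equals $\bar u$.

For existence, take $R>\|\bar u-w\|$. The function $\min\{r,R\}$ is also a $\theta$-profile, with the same fixed point $\bar u$. Its cost equals $\varphi_r$ on $[0,R]$ and is infinite beyond. For this cost a maximizer exists by compactness, and it must be $\bar u$. Thus $\bar u$ is optimal on every sufficiently large ball. ∎

**Proof of Corollary 4.2.** Let $\rho_1>0$ be an interior point of the domain of $\varphi$. The set
$$\{(\rho,s):\rho\ge\rho_1,\ s\in\partial\varphi(\rho)\}$$
is unbounded. Indeed, either the domain is unbounded, or the slopes diverge at its endpoint, or the subdifferential at the endpoint is a half-line. If $v>1$, then $s/\ell(s)\to0$ as $s\to\infty$. The inequalities $\rho_1\le\rho\le s/\ell(s)$ would then confine this set to a bounded region, so (C) fails.

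If $v\le1$, then $r_\ell$ is strictly increasing and $\varphi_\ell'=r_\ell^{-1}$. So $\varphi_\ell$ satisfies (C) with equality. For any other cost, (C) gives $\varphi'\ge r_\ell^{-1}$ almost everywhere on its domain, and integration gives $\varphi\ge\varphi_\ell$.

The formulas follow by integrating $r_\ell^{-1}(\rho)$. It equals $(L_0+L_1)\rho$ for $v=0$ and $L_0\rho/(1-L_1\rho)$ for $v=1$. For $0<v<1$ it is asymptotic to $L_0\rho$ at zero and to $(L_1\rho)^{1/(1-v)}$ at infinity. ∎

## B PROOF OF THEOREM 4.1(a)

By Corollary 4.2, $v\le1$. Translate so that $w=0$. All constants in this appendix depend only on $\ell$ and $S$. It suffices to reach accuracy $\mathcal O(\epsilon)$ for small $\epsilon$. Define
$$R=r_\ell(2S),\qquad r=\min\{r_\ell,R\},\qquad N=\Psi_r\circ\nabla f,\qquad\zeta(t)=r_\ell^{-1}(\min\{t,R\}).$$
By Lemma A.1, $N$ is nonexpansive, and $\|N\|\le R$. By (3.3), $\zeta$ is Lipschitz with constant $\Lambda=\ell(2S)^2/L_0$, and $0\le\zeta\le2S$. Choose $c_0\in(0,1/3]$ with
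$$\frac{1+c_0}{1-c_0}\le \frac R{r_\ell(S)},$$
and assume $\epsilon\le c_0$.

Write $\rho^*=\|u^*\|$. By (2.3) and (C), there is $\theta^*\in[0,1]$ with
$$u^*=\theta^*N(u^*),\qquad\rho^*\le\theta^*r_\ell(S). \tag{B.1}$$
For $s\ge2S$ we have $\ell(s)\le s/R$. Grönwall's inequality along segments starting at $u^*$ therefore gives
$$\|\nabla f(u)\|\le S_1:=2e^3S\qquad\text{whenever }\|u\|\le2R. \tag{B.2}$$

### B.1 REDUCTION TO A CURVE

For $0<\theta<1$, let $u_\theta$ be the fixed point of $\theta N$, and put $\rho_\theta=\|u_\theta\|\le\theta R$. This is the approximating curve of Browder (1967). It plays the role of the multiplier path in trust-region methods (Moré & Sorensen, 1983). Subtracting two fixed-point equations gives
$$\|u_\theta-u_{\theta'}\|\le R|\theta-\theta'|/(1-\theta). \tag{B.3}$$

*The radius is nondecreasing.* Let $u=\theta N(u)$ and $u'=\theta'N(u')$ with $0<\theta<\theta'\le1$. Put $\alpha=1/\theta-1$ and $\alpha'=1/\theta'-1$, so that $\alpha>\alpha'\ge0$. Monotonicity of $I-N$ gives $\langle\alpha u-\alpha'u',u-u'\rangle\le0$. Hence
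$$(\alpha-\alpha')\langle u,u-u'\rangle\le-\alpha'\|u-u'\|^2\le0,$$
which implies $\|u\|\le\|u'\|$.

The cost of the profile $\theta r$ is $\int_0^\rho\zeta(t/\theta)\,dt$ on $[0,\theta R]$. So Lemma A.1(ii) gives
$$f(u)-f(u_\theta)\le\int_{\rho_\theta}^{\|u\|}\zeta(t/\theta)\,dt\qquad\text{whenever }\|u\|\le\theta R. \tag{B.4}$$

If $\theta^*<\epsilon$, then $J(0)\ge J(u^*)-S_1R\epsilon$. The algorithm will compare its final candidate with $0$, so we may assume $\theta^*\ge\epsilon$. Put $\theta^\circ=\min\{\theta^*,1-\epsilon\}$, and note that $\theta^\circ\ge(1-c_0)\theta^*$. By (B.1) and the choice of $c_0$,
$$\rho_{\theta^\circ}\le\rho^*\le aR\qquad\text{for every }a\ge\theta^\circ/(1+c_0). \tag{B.5}$$
Condition (C) gives $\varphi(\rho^*)-\varphi(\rho_{\theta^\circ})\ge\int_{\rho_{\theta^\circ}}^{\rho^*}\zeta(t)\,dt$. Combining this with (B.4),
$$J(u^*)-J(u_{\theta^\circ})\le\int_{\rho_{\theta^\circ}}^{\rho^*}\big[\zeta(t/\theta^\circ)-\zeta(t)\big]\,dt\le\Lambda R^2\epsilon. \tag{B.6}$$
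For the last inequality, either $\theta^\circ=\theta^*$ and the integral vanishes, or $\theta^\circ=1-\epsilon$ and $t/\theta^\circ-t\le R\epsilon$. It therefore suffices to search $\theta\in[\epsilon,1-\epsilon]$.

### B.2 AN EXACT CONVEX REFORMULATION

**Lemma B.1.** *For $0<\theta\le1-\epsilon$, the point $u_\theta$ can be computed to distance $\epsilon/4$ with $\mathcal O((1-\theta)^{-1/2}\log^2(1/\epsilon))$ queries.*

*Proof.* For $\theta\le1/2$, iterate $\theta N$. Now let $\theta>1/2$, and put $\mu=R/(4S_1)$. Since $r_\ell(S_1)\ge R$, we have $\mu\ell(s)\le1/4$ for $s\le S_1$. For $\|p\|\le S_1$, define
$$T_p(u)=\mu p+\theta\Psi_r(\nabla f(u))-\mu\nabla f(u).$$
By (B.2), $T_p$ maps the ball of radius $2R$ into itself.

The Jacobian eigenvalues of $\theta\Psi_r-\mu I$ at a point of norm $s$ lie in $[-\mu,\theta/\ell(s)-\mu]$. For $s\le S_1$ we have $2\mu\le\theta/\ell(s)$, so this map has modulus at most $\theta/\ell(s)-\mu$. Hence $T_p$ is a contraction with factor $1-\mu L_0$, which does not depend on $\theta$.

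Let $u(p)$ be the fixed point of $T_p$, and put $g(p)=\nabla f(u(p))$. The map $u(\cdot)$ is $(1/L_0)$-Lipschitz, so $g$ is Lipschitz too. Both can be evaluated to accuracy $\xi'$ with $\mathcal O(\log(1/\xi'))$ queries.

*The map $g$ is $\theta$-Lipschitz.* Write $l=\ell(\|g(p)\|)$. The fixed-point equation gives
$$\operatorname{lip}g(p)\le l\operatorname{lip}u(p)\le \mu l+(\theta-\mu l)\operatorname{lip}g(p).$$
Using $\mu l\le1/4$ and $(4\theta-1)(1-\theta)\ge0$, we obtain
$$\operatorname{lip}g(p)\le\frac{\mu l}{1-\theta+\mu l}\le\frac1{5-4\theta}\le\theta.$$

*The map $g$ is a gradient.* Consider the $C^1$ function
$$\mathcal L(u,g,p)=f(u)-\langle g,u-\mu p\rangle+\theta\int_0^{\|g\|}r(t)\,dt-\frac\mu2\|g\|^2.$$
Its partial gradients in $u$ and $g$ vanish at $(u(p),g(p),p)$. Since $u(\cdot)$ and $g(\cdot)$ are Lipschitz, the function $A(p)=\mathcal L(u(p),g(p),p)/\mu$ is differentiable, with $\nabla A(p)=g(p)$.

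It follows that $E(p)=\frac12\|p\|^2-A(p)$ is $(1-\theta)$-strongly convex and $2$-smooth on the ball $\|p\|\le S_1$. For $\bar p=\nabla f(u_\theta)$ we have $T_{\bar p}(u_\theta)=u_\theta$. Thus $u(\bar p)=u_\theta$ and $\nabla E(\bar p)=0$.

We now use the following result of Devolder et al. (2014). Let a convex function be $2$-smooth on a closed convex set of diameter $D$, with minimizer $\bar p$, and let its gradients be available with error $\xi'$. Then $k$ steps of the fast gradient method from $p_0$ query only feasible points and reach objective error $\mathcal O(\|p_0-\bar p\|^2/k^2+k\xi'D)$.

By strong convexity, a run of $k=\Theta((1-\theta)^{-1/2})$ steps on $E$ returns $p_1$ with
$$\|p_1-\bar p\|^2\le\tfrac14\|p_0-\bar p\|^2+\mathcal O(\xi'\epsilon^{-3/2}).$$
Take $\xi'$ to be a small multiple of $\epsilon^4$, and restart $\mathcal O(\log(1/\epsilon))$ times. This gives $p$ with $\|p-\bar p\|\le L_0\epsilon/8$. Finally, compute $u(p)$ to accuracy $\epsilon/8$. ∎

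We project every computed point onto the ball of radius $R$ and query $f$ there. Each use of Lemma B.1 then gives a radius $\tilde\rho_\theta$ within $\epsilon/4$ of $\rho_\theta$, and the value $f(u_\theta)$ within $\mathcal O(\epsilon)$.

### B.3 SEARCHING THE CURVE

*The partition.* Divide $[\epsilon,1-\epsilon]$ into $\mathcal O(\log(1/\epsilon))$ initial intervals $[a,b]$ with $b-a\le c_0\min\{a,1-b\}$. Apply Lemma B.1 at all endpoints, and recursively bisect every interval for which
$$(b/a-1)(\tilde\rho_b-\tilde\rho_a)>\epsilon.$$
With the true radii, this product exceeds $\epsilon/2$ on each bisected interval. It is at most $3\epsilon/2$ on each final interval.

Fix an initial interval $[a,b]$, and put $\eta=b/a-1$. Considering $a\ge1/3$ and $a<1/3$ separately shows that $\eta\le3(1-b)$. At depth $j$, the factor multiplying the radius increment is at most $\eta2^{-j}$. The radius increments at that depth are nonnegative and sum to at most $R$. So at most
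$$\min\{2^j,\ 2\eta R\,2^{-j}/\epsilon\}$$
intervals are bisected at depth $j$. Summing over $j$, the initial interval needs $\mathcal O(1+\sqrt{\eta/\epsilon})$ points.

Each of these points costs $\mathcal O((1-b)^{-1/2}\log^2(1/\epsilon))$ queries. Since $1-b\ge\max\{\epsilon,\eta/3\}$, the whole partition costs $\mathcal O(\epsilon^{-1/2}\log^3(1/\epsilon))$ queries.

*The model.* For a final interval $[a,b]$, define the $2S$-Lipschitz function
$$M_a(\rho)=f(u_a)+\int_{\rho_a}^\rho\zeta(t/a)\,dt.$$
The algorithm knows it with uniform error $\mathcal O(\epsilon)$. For $\theta\in[a,b]$, apply (B.4) with $u=u_a$. Since $t/a-t/\theta\le R(b/a-1)$ for $t\le\rho_\theta$, we get
$$f(u_\theta)\ge M_a(\rho_\theta)-\Lambda R(b/a-1)(\rho_b-\rho_a)\ge M_a(\rho_\theta)-\mathcal O(\epsilon). \tag{B.7}$$
Let $a^\circ$ be the left endpoint of a final interval containing $\theta^\circ$. By (B.5), we may apply (B.4) at the parameter $a^\circ$ with $u=u_{\theta^\circ}$. This gives
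$$f(u_{\theta^\circ})\le M_{a^\circ}(\rho_{\theta^\circ}). \tag{B.8}$$

*The output.* Maximize the computed value of $M_a(\rho)-\varphi(\rho)$ over all final intervals and all $\rho\ge0$ in $[\tilde\rho_a-\epsilon/4,\tilde\rho_b+\epsilon/4]$. This needs no queries. Let $[a,b]$ and $\hat\rho$ attain the maximum.

Bisect $[a,b]$ by comparing computed radii with $\hat\rho$. Throughout, the left endpoint has true radius at most $\hat\rho+\epsilon/2$, and the right endpoint has true radius at least $\hat\rho-\epsilon/2$. By (B.3), $\mathcal O(\log(1/\epsilon))$ uses of Lemma B.1 give $\theta\in[a,b]$ with $|\rho_\theta-\hat\rho|=\mathcal O(\epsilon)$. This stays within the query budget.

Let $\hat u$ be the projection of the computed $u_\theta$ onto the ball of radius $\hat\rho$. Then $\|\hat u-u_\theta\|=\mathcal O(\epsilon)$ and $\varphi(\|\hat u\|)\le\varphi(\hat\rho)$. Using (B.7), the choice of $\hat\rho$, (B.8) and (B.6) in turn,
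$$
\begin{aligned}
J(\hat u)&\ge M_a(\hat\rho)-\varphi(\hat\rho)-\mathcal O(\epsilon)\\
&\ge M_{a^\circ}(\rho_{\theta^\circ})-\varphi(\rho_{\theta^\circ})-\mathcal O(\epsilon)\\
&\ge J(u_{\theta^\circ})-\mathcal O(\epsilon)\ \ge\ J(u^*)-\mathcal O(\epsilon).
\end{aligned}
$$
The algorithm returns the better of $\hat u$ and $0$. ∎

## C PROOF OF THEOREM 4.1(b) AND (c)

We use the hidden-bump argument of Nemirovski & Yudin (1983). The main task is to make room for the bumps under an arbitrarily small violation of (C). Take $w=0$.

**A loss that is optimal on a cap.** Choose $\rho>0$ and $s\in\partial\varphi(\rho)$ with $s/\rho<\ell(s)$. Note that $s\ge0$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. For small $\eta>0$, put
$$t(u)=\|u-\rho e_1\|,\qquad\chi(u)=\chi_0(\eta\log t(u)),\qquad D(u)=s(\|u\|-u_1),$$
and define $f_0(u)=su_1+\chi(u)D(u)$.

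The cutoff $\chi$ equals $1$ for $t\le t_0:=e^{-2/\eta}$ and vanishes for $t\ge e^{-1/\eta}$. Take $e^{-1/\eta}\le\rho/2$. On the support of $\chi$,
$$D=\mathcal O(t^2),\quad\|\nabla D\|=\mathcal O(t),\quad\|\nabla^2D\|=s/\|u\|,\quad\|\nabla\chi\|=\mathcal O(\eta/t),\quad\|\nabla^2\chi\|=\mathcal O(\eta/t^2).$$
Hence, as $\eta\to0$, uniformly in $u$ and $q$,
$$\|\nabla^2f_0(u)\|\le s/\rho+o(1),\qquad\|\nabla f_0(u)-se_1\|=o(1).$$
Fix $\eta$ so small that $\ell(\|\nabla f_0\|)-\|\nabla^2f_0\|$ is bounded below by a positive constant.

We have $f_0(u)\le s\|u\|$ and $\varphi(\|u\|)\ge\varphi(\rho)+s(\|u\|-\rho)$. Therefore
$$f_0(u)-\varphi(\|u\|)\le J_0:=s\rho-\varphi(\rho), \tag{C.1}$$
with equality on the cap $\mathcal C=\{u:\|u\|=\rho,\ t(u)\le t_0\}$.

**Hiding a bump.** The projection of $\mathcal C$ onto $e_1^\perp$ contains a ball of radius $t_0/2$. For $\tau<t_0/24$, a volume argument gives a $2\tau$-separated set $Z\subset\mathcal C$ with $|Z|\ge(t_0/(4\tau))^{q-1}\ge6$.

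Let $B(y)=(1-\|y\|^2)_+^3$. For $z\in Z$ and $x\in\mathbb R$, define
$$f_{z,\pm}(x,u)=f_0(u)+\frac\beta2x^2+\beta\tau^2\big(2\pm\sin(x/\tau)\big)B\Big(\frac{u-z}\tau\Big).$$
The added terms have joint Hessian $\mathcal O(\beta)$ and $u$-gradient $\mathcal O(\beta)$, with absolute constants. So Assumption 1 holds for a small $\beta\in(0,1]$ that is independent of $q$ and $\tau$.

By (C.1), the unique inner maximizer is $z$, and the data gradient there has norm $s$. We take $S=s+1$. When the nominal distribution is the point mass at $0$, the robust objective is
$$H_\pm(x)=J_0+\frac\beta2x^2+\beta\tau^2(2\pm\sin(x/\tau)).$$
It is smooth and convex, it satisfies Assumption 3 with $\sigma=1$, and its gap at $x_0=0$ is at most $1$. Let all $m$ losses equal $f_{z,\pm}$.

Choose $z$ and the sign uniformly at random, and fix the random seed of an algorithm that makes $k$ queries. Until it queries the open ball of radius $\tau$ around $z$, its answers are those of the loss without a bump. These balls are disjoint, so it queries the right one with probability at most $k/|Z|$.

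*The inner problem.* Set $x=0$ and $\tau=\sqrt{\epsilon/\beta}$. The bump has height $2\epsilon$, so every $\epsilon$-maximizer lies in its ball. Counting the output as one more query, the success probability is at most $(k+1)/|Z|$.

*Pareto stationarity.* Set $\tau=2\epsilon/\beta$. We have $H_\pm'(x)=\beta x\pm\beta\tau\cos(x/\tau)$. If both derivatives were at most $\epsilon$ in absolute value, then $|x/\tau|\le1/2$ and $|\cos(x/\tau)|\le1/2$, which is impossible. So no output is correct for both signs, and the success probability is at most $1/2+k/|Z|$.

In both cases, success with probability $2/3$ forces
$$k\ge|Z|/6\ge(t_0/(24\tau))^{q-1}.$$
Substituting the two values of $\tau$ proves (c).

**Proof of (b).** Let $\varphi(\rho)=\rho$ on $[0,r_\ell(1)]$ and $\varphi=+\infty$ beyond. Its slopes at positive radii are at least $1$, so (C) holds. In dimension one, take
$$f(u)=u+2\beta\tau^2B((u-z)/\tau),\qquad z\in[0,r_\ell(1)],\qquad\tau=\sqrt{\epsilon/\beta}.$$
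For small $\beta$ we have $|f''|\le L_0$. The maximizer is $z$, with $f'(z)=1$, and every $\epsilon$-maximizer lies within distance $\tau$ of it. There are $\Omega(1/\tau)$ disjoint positions for the bump, so the same counting argument gives $\Omega(\epsilon^{-1/2})$ queries. Adding many disjoint bumps at once also shows that (C) allows arbitrarily many local maxima. ∎

## D PROOF OF THEOREM 4.3

**Smoothness of the robust objectives.** By Lemma A.1, the map $(x,u)\mapsto\Psi_r(\nabla_uf_i(x,u))$ is $\theta$-Lipschitz. So the unique inner maximizer $\bar u(x,w)$ is $\theta/(1-\theta)$-Lipschitz in $x$. If $\bar u$ and $\bar u'$ are the maximizers at $x$ and $x'$, then
$$f_i(x',\bar u)-f_i(x,\bar u)\le h_i^*(x',w)-h_i^*(x,w)\le f_i(x',\bar u')-f_i(x,\bar u').$$
Thus $g_i(x,w)=\nabla_xf_i(x,\bar u(x,w))$, and $h_i^*(\cdot,w)$ is $\ell_x/(1-\theta)$-smooth.

Put $\bar\ell(a)=\ell_x(\sigma(1+a))/(1-\theta)$. Integrate along a segment, and use Minkowski's inequality, $2v_x\le4$ and Assumption 3. This gives
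$$\big(\mathbb E\|g_i(x',w)-g_i(x,w)\|^2\big)^{1/2}\le\|x'-x\|\max_{y\in[x,x']}\bar\ell(\|\nabla H_i(y)\|). \tag{D.1}$$
In particular, $H_i$ is $\bar\ell$-smooth, with the same growth exponent $v_x$ as the loss.

**Parameters.** Let $\Delta=\max_i(H_i(x_0)-\inf H_i)$. We bound gradients on sublevel sets as in Li et al. (2023). Suppose $H_i(x)\le H_i(x_0)$, and put $a=\|\nabla H_i(x)\|$. By (2.1), a gradient step of length $a/\bar\ell(2a)$ decreases $H_i$ by at least $a^2/(2\bar\ell(2a))$. Hence
$$a\le M:=1+\sup\{a'\ge0:a'^2\le2\Delta\bar\ell(2a')\},$$
and $M$ is finite because $v_x<2$. Set
$$L=\bar\ell(2M),\qquad T=\lceil8L\Delta/\epsilon^2\rceil,\qquad C=\max\{1,\sigma(1+M)\},$$
$$B_j=\lceil144C^24^j\epsilon^2/\xi^2\rceil,\qquad n=\lceil8\log(2m(T+1)/\delta)\rceil.$$
By (2.1), $\|\nabla H_i\|\le2M$ within distance $M/L$ of the sublevel set. So (D.1) holds with constant $L$ along any step of Algorithm 1 that starts in that set.

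**Inner accuracy.** Let $D_k$ be the left side of (3.5). Contraction gives $\|u^k-\bar u\|\le D_k\le\theta^kD_0$. By (2.1), the stopping rule guarantees $\|\hat g_i-g_i\|\le\xi/12$.

**Estimation and descent.** We argue by induction on $t$. Suppose that all earlier medians had error at most $\xi$, and that $H_i(x_{t'})\le H_i(x_0)$ for all $i$ and all $t'\le t$.

Conditionally on the past, the exact random vector estimated at level $j$ has $L^2$ norm at most $C2^j\epsilon$. For $j=\nu$ this follows from Assumption 3 and $2^\nu\epsilon\ge1$. For $j<\nu$ it follows by summing (D.1) over $2^j$ steps.

By Chebyshev's inequality, each exact average is within $\xi/6$ of its mean with probability at least $3/4$. Inner errors add at most $\xi/6$. By Hoeffding's inequality, more than half of the computed averages are within $\xi/3$ of the mean, except with probability $e^{-n/8}$. In that case the selected ball has radius at most $2\xi/3$ and contains one of these averages. So the median has error at most $\xi$.

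Each $y_{t,i}$ is a telescoping sum of at most $\nu+1$ medians, and therefore
$$\|y_{t,i}-\nabla H_i(x_t)\|\le\epsilon/4.$$
If the algorithm stops, then $x_t$ is $\epsilon$-Pareto stationary. Otherwise, $\langle y_{t,i},d_t\rangle\ge\|d_t\|^2$ gives $\langle\nabla H_i(x_t),d_t/\|d_t\|\rangle\ge\epsilon/2$. Hence, for every $i$,
$$H_i(x_{t+1})\le H_i(x_t)-\frac{\epsilon^2}{4L}+\frac{\epsilon^2}{8L}=H_i(x_t)-\frac{\epsilon^2}{8L}.$$
This continues the induction and forces termination by iteration $T$. The total failure probability is at most $m(T+1)e^{-n/8}\le\delta/2$.

**Samples.** The number of samples per objective is at most
$$\sum_{j=0}^\nu(1+T2^{-j})\,nB_j=\mathcal O\big(n\nu^2(4^\nu+T2^\nu)\big)=\mathcal O(n\nu^2\epsilon^{-3}).$$

**Queries.** By (2.1) applied at $(x,\bar u)$, rule (3.5) is met once
$$D_k\le\frac{\xi/12}{\ell_x(\|g_i(x,w)\|+2)}.$$
Lemma A.1(i) also gives
$$(1-\theta)D_0\le\|\Psi_r(\nabla_uf_i(x_0,0))\|+\|x-x_0\|+\|w\|.$$
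Along the run, $\|x-x_0\|=\mathcal O(1/\epsilon)$. Apply Markov's inequality and a union bound to the samples drawn up to the first failed median, if there is one. Except with probability $\delta/2$, all their values of $\|w\|$ and $\|g_i(x,w)\|$ are bounded by a polynomial in $m/(\epsilon\delta)$. Since $D_k\le\theta^kD_0$, every inner loop then stops within $\mathcal O(\log(m/(\epsilon\delta)))$ steps. ∎
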